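\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mK}{{\mathcal K}}
\newcommand{\mN}{{\mathcal N}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\mU}{{\mathcal U}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\coS}{\langle\mS\rangle}

\begin{document}
\title{From Robust Single-hop Stability to Multihop Stability without Routing Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduling policy that is stable in single-hop networks can be unstable when packets visit several queues. Walton showed that the Proportional Scheduler is an exception. He asked for a general way to carry single-hop policies over to multihop networks without using routing information.

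We give such a method. Each queue keeps a counter, which rises to the squared waiting time of its oldest packet and otherwise falls by one per slot. A served packet is held until its squared age exceeds the counter. The rule uses no routes, hop counts, arrival rates or capacities. For fixed routes and i.i.d.\ arrivals satisfying a moment condition, it makes the multihop network stable under every policy that is \emph{robustly} stable in the single-hop network, meaning that the policy tolerates inputs of bounded burstiness. We verify this property, under the usual load conditions, for the MaxWeight and $(\alpha,g)$-policies, maximal scheduling, non-idling head-of-line multiclass stations with bounded service times, and slotted Shah--Shin CSMA. Finite variance suffices, except for CSMA, where we assume an exponential moment.

For a fixed network of multiclass stations or under MaxWeight, with bounded third moments, the mean number of packets is $O(1/(1-\rho))$ at load $\rho$. For Poisson arrivals and policies with a single-hop delay guarantee, the same rule on a faster clock gives delay linear in route length, up to a logarithmic factor.
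\end{abstract}

\section{Introduction}
In a switch network, a policy decides in each time slot which queues to serve. When every packet is served only once, many good policies are known. They include the MaxWeight policy of Tassiulas and Ephremides \cite{TaEp92}, its versions for input-queued switches \cite{MMAW99} and time-varying channels \cite{St04}, maximal scheduling \cite{DaPr00,WSP07}, and the carrier sense (CSMA) algorithm of Shah and Shin \cite{ShSh12}.

Single-hop guarantees need not survive when queues are connected. Priority and first-in-first-out (FIFO) stations can form unstable networks at subcritical loads \cite{LuKu91,RySt92,Br94}, and so can MaxWeight switches \cite{AnZh03,BDW21}. BackPressure \cite{TaEp92} avoids this by keeping a queue for every route or destination at every node.

Walton \cite{Wa14} showed that one concave policy, the Proportional Scheduler, has a stable multihop fluid model although it ignores routes. Bramson, D'Auria and Walton \cite{BDW17} proved its positive recurrence with FIFO queues, and Li and Srikant \cite{LiSr16} gave another per-link policy. Walton conjectured that the passage from single-hop to multihop stability holds more generally, and he hoped for a technique that would extend results such as \cite{MMAW99,St04,ShSh12}. The counterexamples show that these policies cannot all be used unaided. This paper shows that a single local rule for forwarding packets is enough aid, with the scheduler left as it is.

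\subsection{Policies and Results}
The \emph{age} of a packet is the time since it joined its current queue. Let $W_j(t)$ be the age of the oldest unserved packet at queue $j$. The queue updates a counter
\[
V_j(t)=\max\{V_j(t-1)-1,\;W_j(t)^2\},
\]
and forwards a served packet when its age exceeds $\sqrt{V_j(t)}$. We call this the \emph{square-root rule}.

In the classical counterexamples, a backlog is released as a burst, which causes a larger backlog elsewhere. Under the square-root rule, the packets forwarded in $u$ slots joined the queue within a span of at most $u+2\sqrt u$ slots, however large the backlog is. So every queue sees nearly the original traffic of each route, delayed and with pauses inserted. The scheduler then faces a single-hop problem.

We call a policy \emph{robustly stable} if, in the single-hop network, it reduces a large backlog under any input that respects the nominal rates up to a sufficiently small burst. Theorem \ref{T1} shows that such a policy, with the square-root rule, is stable in the multihop network under a moment condition on the arrivals. Theorem \ref{T2} verifies robust stability for five families of policies. Theorems \ref{T3} and \ref{T4} bound the cost of holding packets.

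\subsection{Contributions}
Earlier general methods for stabilizing a network need information about its traffic. Regulators \cite{Hu94,Br98,WSP07} are tuned to the arrival rates. Earliest-due-date disciplines \cite{Br01} use the time at which a packet entered the network. Dieker and Shin \cite{DiSh13} obtain global stability from a quadratic local Lyapunov function by giving priority to packets that have made the fewest hops. Ji, Joo and Shroff \cite{JJS13} run a single-hop policy on shadow queues, fed at estimated rates with a margin that must fit within the spare capacity. They need hop counts or, with FIFO queues, routes that form no loops.

Holding a served packet in order to restore a traffic pattern is an old idea. It is the jitter control of Verma, Zhang and Ferrari \cite{VZF91} and the damper of Cruz \cite{Cr98}; see also \cite{MoLB22}. These devices hold packets up to a delay bound computed in advance from traffic contracts. Holding times that rise quickly and fall slowly are used in audio playout buffers \cite{RKTS94}. What we add is a sublinear decay law that needs no tuning, and a proof that it stabilizes networks with arbitrary fixed routes.

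In summary:
\begin{itemize}
\item We give a general reduction from multihop stability to robust single-hop stability. To our knowledge it is the first that uses no information about routes, hop counts, entry times or rates.
\item With the rule, MaxWeight, every $(\alpha,g)$-policy and slotted Shah--Shin CSMA attain the full multihop stability region with one FIFO queue per link. Different parts of a network may run different policies.
\item For MaxWeight and multiclass stations, the rule keeps the heavy traffic order $1/(1-\rho)$ of a single queue, given third moments.
\item Given Poisson arrivals, a single-hop delay guarantee and a fast enough clock, delay is linear in route length up to a logarithm.
\end{itemize}
Routes are fixed throughout, and the rule deliberately delays packets. We make no claim for a policy of which only positive recurrence under i.i.d.\ single-hop arrivals is known.

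\subsection{Organization}
Section \ref{sec2} sets up the networks. Section \ref{sec3} defines the policies and the rule, and Section \ref{sec4} states the theorems. They are proved in Sections \ref{sec5}--\ref{sec7}.

\section{Switch Network Notation}\label{sec2}
Let $\mJ$ be a finite set of FIFO queues and $\mR$ a finite set of routes. A route is a sequence of queues $r=(j^r_1,\dots,j^r_{|r|})$, with repetitions allowed. Every queue lies on some route, and $d=\max_r|r|$. A \emph{class} $k=(r,i)$ consists of the route $r$ packets at their $i$th queue, and $\mK$ is the set of classes.

Route $r$ has rate $\bar a_r>0$. The least and greatest of these rates are $a_{\min}$ and $a_{\max}$. We put $\bar a_k=\bar a_r$ for $k=(r,i)$. The load $\bar a_j$ is the sum of $\bar a_k$ over the classes at $j$, and $\bar a=(\bar a_j:j\in\mJ)$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

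\subsection{Single-hop Switched Network}
Here every class is fed from outside and served packets leave. Let $Q_j(t)$ be the size of queue $j$ after slot $t$. In slot $t$, first $\sigma_j(t)\le Q_j(t-1)$ packets are served from the head of queue $j$, and then new packets join. Let $A_k(t)$ count the class $k$ arrivals in slots $1,\dots,t$.

The \emph{state} lists the queued packets, with their classes and ages, together with an internal state such as a channel condition or elapsed service times. A \emph{policy} determines $\sigma(t)$ and the next internal state from the current state and fresh randomness. An \emph{input} is any process $(A_k)$ that does not anticipate this randomness. It may react to the policy's past decisions.

\subsection{Multihop Switched Network}
Here $a_r(t)$ packets join the first queue of route $r$ at each time $t=1,2,\dots$. The vectors $(a_r(t):r\in\mR)$ are i.i.d., have means $\bar a_r$, and are independent of the policy's randomness. For real $u$, let $A_r(u)=\sum_{1\le t\le u}a_r(t)$. The network is empty at all times $t\le0$.

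A served packet is held until it is \emph{forwarded}. It then joins its next queue or, at the end of its route, leaves. Simultaneous arrivals are ordered by any fixed rule. The policy runs exactly as in the single-hop network: $Q_j$ counts only unserved packets, and those joining during $(t-1,t]$ are the arrivals of slot $t$. Let $N(t)$ be the total number of packets in the network, held packets included.

\section{Switch Policies}\label{sec3}
\subsection{Robustly Stable Policies}
Given $\epsilon\in(0,1]$, an input is \emph{$b$-smooth} on an interval if
\begin{equation}\label{smooth}
A_k(t)-A_k(s)\le(1+\epsilon)\bar a_k(t-s)+b
\end{equation}
for all $k\in\mK$ and all integers $s\le t$ in the interval. This is the burstiness constraint of Cruz \cite{Cr91}.

A policy is \emph{robustly stable} at the rates $(\bar a_r)$ if there are $\epsilon\in(0,1]$, an integer $K\ge1$, a threshold $x_*\ge1$ and a \emph{tolerance} $\beta(x)\in(0,x]$ with the following property. Take any integer $x\ge x_*$, any state with $\|Q(0)\|\le2x$, and any input that is surely $\beta(x)$-smooth on $[0,x^2]$. Then, in the single-hop network,
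\begin{equation}\label{robust}
\max_{0\le t\le x^2}\|Q(t)\|\le Kx\qquad\text{and}\qquad\|Q(x^2)\|\le x
\end{equation}
with probability at least $1-(x_*/x)^2$. The tolerance is \emph{linear} if $\beta(x)=\delta x$ for some $\delta\in(0,1]$.

Let $Z(t)$ be the larger of $\|Q(t)\|$ and the age, in slots, of the oldest queued packet. A policy has a \emph{delay guarantee} if the property above holds with $Z$ in place of $\|Q\|$ throughout, with linear tolerance and with probability one.

\subsubsection*{Five Families of Policies}
A set of schedules $\mS\subset\bZ_+^\mJ$ is finite and closed under decreasing a coordinate. Its convex hull is $\coS$, its largest entry is $\sigma_{\max}$, and $\mS_Q=\{\sigma\wedge Q:\sigma\in\mS\}$. For a conflict graph on $\mJ$, the set $\mN_j$ consists of $j$ and its neighbors. Each family below comes with its usual single-hop \emph{load condition}.

\begin{description}
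\item[P1.] \emph{The $(\alpha,g)$-policies} \cite{Wa14}. The schedule is drawn from $\mS_Q$ with a mean $\bar\sigma$ that maximizes $\sum_{j:Q_j>0}Q_j^\alpha g_j(s_j)$ over $s\in\langle\mS_Q\rangle$. Here $\alpha>0$, and each $g_j$ is concave, strictly increasing and differentiable on $(0,\infty)$, with $g_j(0)=g_j(0+)\ge-\infty$. The case $g_j(s)=s$ is MaxWeight-$\alpha$, and \emph{MaxWeight} means $\alpha=1$. The condition is that $\bar a$ is interior to $\coS$.

\item[P2.] \emph{MaxWeight-$\alpha$ with a time-varying channel}, as in \cite{St04}. The schedule set in slot $t$ is $\mS_{\chi(t)}$, where $\chi$ is an autonomous irreducible finite Markov chain with stationary law $\pi$. The condition is that $\bar a$ is interior to $\sum_\chi\pi_\chi\langle\mS_\chi\rangle$.

\item[P3.] \emph{Maximal scheduling} \cite{DaPr00,WSP07}. One packet is served from each queue of an independent set, which is maximal among the nonempty queues and otherwise arbitrary. The condition is $\sum_{i\in\mN_j}\bar a_i<1$ for all $j$.

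\item[P4.] \emph{Multiclass stations.} The queues are partitioned into stations. In each slot, every nonempty station gives one unit of work to the head packet of one of its queues, chosen in any way. Service times are independent. Those of class $k$ have a common law on $\{1,\dots,\bar m\}$ with mean $m_k$. The condition is $\sum_k\bar a_km_k<1$ at every station. This family includes FIFO and static priority stations.

\item[P5.] \emph{CSMA}, in a slotted form of the algorithm in \cite{ShSh12}. Put $f(z)=\log\log(z+e)$ and $u_j(Q)=\max\{f(Q_j),\sqrt{f(\|Q\|)}\}$. In each slot one uniformly chosen queue $j$ updates. If no neighbor is active, it becomes active with probability $e^{u_j}/(1+e^{u_j})$. In all other cases it becomes inactive. Every active nonempty queue serves a packet. The condition is that $\bar a$ is interior to $\coS$, where $\mS$ consists of the independent sets.
\end{description}

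\subsection{The Square-Root Rule}
The rule runs on a clock that ticks $h$ times per slot, at the times $t\in h^{-1}\bZ$. The reader may take $h=1$ everywhere except in Theorem \ref{T4}. Set $V_j=W_j=0$ at times $t\le0$. At each tick $t>0$, after the service of slot $t$ if $t$ is an integer, the queues perform two steps.
\begin{description}
\item[SR1.] Let $W_j(t)$ be the age of the oldest unserved packet at $j$, or zero if there is none. Set
\[
V_j(t)=\max\big\{V_j(t-1/h)-1,\;(hW_j(t))^2\big\}.
\]
\item[SR2.] Forward every packet at $j$ whose age exceeds $D_j(t)=\lfloor\sqrt{V_j(t)}\rfloor/h$. A forwarded packet joins its next queue at once, with age zero.
\end{description}
Since $D_j\ge W_j$, only served packets are forwarded.

\subsubsection*{Comparison with BackPressure and the Proportional Scheduler}
As with the Proportional Scheduler, a node needs one queue per outgoing link and needs to know only each packet's next hop. The rule adds a counter and a holding buffer to each queue, and a local time stamp to each packet. Unlike BackPressure, it compares no queues. On a wireless link, served packets wait at the receiver, which must be told the waiting times at the sender. Nothing is passed beyond that hop.

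\section{Main Results}\label{sec4}
In these statements $t$ ranges over $\bZ_+$.

\begin{theorem}\label{T1}
Let a multihop network use the square-root rule and a policy that is robustly stable at its rates. Suppose that either
\begin{enumerate}
\item[(i)] the tolerance is linear and the arrivals have finite variance, or
\item[(ii)] $\beta(x)/\log x\to\infty$ and the arrivals have a finite exponential moment.
\end{enumerate}
Then
\[
\lim_{z\to\infty}\;\sup_t\;\bP\Big(N(t)+\max_jV_j(t)>z\Big)=0.
\]
If the policy has finitely many internal states, then the network is a countable Markov chain that almost surely enters a positive recurrent class. In particular, it is positive recurrent if it is irreducible.
\end{theorem}

\begin{theorem}\label{T2}
Under their load conditions, the policies P1--P4 are robustly stable with linear tolerance, and P5 is robustly stable with tolerance $\log^2x$. If $\mJ$ is split into components, each run by its own robustly stable policy, then the combined policy is robustly stable with the least of the tolerances.
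\end{theorem}

Thus each of the five families, and any network assembled from them, keeps its single-hop load condition under all fixed routings.

For the next result, let $\rho=\min\{z:\bar a\in z\coS\}$ in the case of MaxWeight. For multiclass stations, let $\rho$ be the largest station load $\sum_k\bar a_km_k$.

\begin{theorem}\label{T3}
Fix the queues, the routes and constants $a_-,\kappa>0$. Use the square-root rule with $h=1$, and either MaxWeight with a fixed set $\mS$ or multiclass stations with fixed service time laws. There is a constant $C$ such that
\[
\sup_t\bE N(t)\le\frac C{1-\rho}
\]
for every arrival law with $\rho<1$, $a_{\min}\ge a_-$ and $\max_r\bE[a_r(1)^3]\le\kappa$.
\end{theorem}

A single queue with Poisson arrivals shows that this order cannot be improved. The constant given by our proof is exponential in $d$. A delay guarantee removes this dependence.

\begin{theorem}\label{T4}
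Suppose that each $a_r(t)$ is Poisson, that the policy has a delay guarantee with constants $\epsilon,\delta,K,x_*$, and that the square-root rule is used with $h=d^2$. Let $T_r(t)$ be the time spent in the network by the oldest route $r$ packet present at time $t$, or zero if there is none. Then, for an absolute constant $C$,
\[
\sup_t\bE T_r(t)\le CK|r|\left[x_*+\frac1{\epsilon\delta}\Big(a_{\max}+\log\frac{2dK|\mR|}{\epsilon\delta}\Big)\right].
\]
In particular, consider multiclass stations with $\rho<1$ and deterministic service times, each with one FIFO queue and at most $\bar n$ classes. Then
\[
\sup_t\bE T_r(t)\le\frac{C\bar n\bar m^2|r|}{1-\rho}\,\log\frac{2d\bar n\bar m|\mR|}{1-\rho}.
\]
\end{theorem}

\section{Proof of Theorem 1}\label{sec5}
We first show that the traffic of each class is a time change of the external arrivals. We then show that it is smooth wherever those arrivals are regular. An induction over scales deals with the occasional irregularity of random arrivals.

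\subsection{Time Changes}
Define the \emph{clock} of queue $j$ at tick $t$ by $c_j(t)=t-D_j(t)-1/h$. In one tick $W_j$ increases by at most $1/h$, and hence so does $D_j$. Thus $c_j$ is nondecreasing. By SR2, the packets forwarded from $j$ by time $t$ are exactly those that joined it by time $c_j(t)$.

Put $c_{r,1}(t)=t$ and $c_{r,i+1}=c_{r,i}\circ c_{j^r_i}$. It follows that the number of class $(r,i)$ arrivals by time $t$ is
\begin{equation}\label{timechange}
A_{r,i}(t)=A_r(c_{r,i}(t)).
\end{equation}
Likewise, with $\Delta_r(t)=t-c_{r,|r|+1}(t)$, the route $r$ packets present at time $t$ are those that entered during $(t-\Delta_r(t),t]$. Unfolding SR1 gives
\begin{equation}\label{unfold}
D_j(t)^2\le\max_{s\le t}\big\{W_j(s)^2-(t-s)/h\big\}.
\end{equation}

\begin{lemma}\label{L1}
For all ticks $s\le t$,
\[
t-s-\max_{s\le u\le t}W_j(u)\;\le\;c_j(t)-c_j(s)\;\le\;\big(\sqrt{t-s}+h^{-1/2}\big)^2.
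\]
\end{lemma}
\begin{proof}
The middle term is $t-s+D_j(s)-D_j(t)$. The lower bound holds because $D_j(t)\le\max\{D_j(s),\max_{s\le u\le t}W_j(u)\}$. For the upper bound we may assume that $n=h(t-s)\ge1$. As $V_j(s)\le V_j(t)+n$,
\[
hD_j(s)\le\sqrt{V_j(t)}+\sqrt n\le hD_j(t)+1+\sqrt n\le hD_j(t)+2\sqrt n.
\]
So $D_j(s)-D_j(t)\le2\sqrt{(t-s)/h}$, which suffices.
\end{proof}

\subsection{Smoothness and Waiting Times}
Take $\epsilon$ from the definition of robust stability. The external arrivals are \emph{$b$-regular} on an interval with integer endpoints if, for all $r$ and all integers $0\le u\le v$ in it,
\[
|A_r(v)-A_r(u)-\bar a_r(v-u)|\le\tfrac\epsilon3\bar a_r(v-u)+\tfrac b2.
\]
By rounding, all real $u\le v$ in the interval then satisfy
\begin{align}
A_r(v)-A_r(u)&\le(1+\tfrac\epsilon3)\bar a_r(v-u+1)+\tfrac b2,\label{upper}\\
A_r(v)-A_r(u)&\ge\tfrac12\bar a_r(v-u-d-1)-\tfrac b2\qquad\text{if }u\ge-d.\label{lower}
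\end{align}
Put $b_*=12a_{\max}(1+d^2/h)/\epsilon$.

\begin{lemma}\label{L2}
Let $t''\le t'\le t$ be integers and let $b\ge b_*$. Suppose that the external arrivals are $b$-regular on $[t'',t]$, and that every composition of at most $d$ clocks maps $t'$ into $[t'',t']$.
\begin{enumerate}
\item[(i)] The input to the policy is $b$-smooth on $[t',t]$.
\item[(ii)] If no queue has more than $B$ unserved packets during $[t'',t]$, then $W_j\le2^{d-1}w$ on $[t',t]$ for all $j$, where $w=d+1+(2B+b)/a_{\min}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take integers $s\le s'$ in $[t',t]$. By monotonicity, $u=c_{r,i}(s)$ and $v=c_{r,i}(s')$ lie in $[t'',t]$. By Lemma \ref{L1}, each clock adds at most $h^{-1/2}$ to the square root of an interval's length. So
\[
v-u\le\big(\sqrt{s'-s}+dh^{-1/2}\big)^2\le(1+\tfrac\epsilon3)(s'-s)+(1+\tfrac3\epsilon)d^2/h.
\]
Since $(1+\epsilon/3)^2\le1+\epsilon$, equations \eqref{timechange} and \eqref{upper} give
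\[
A_{r,i}(s')-A_{r,i}(s)\le(1+\epsilon)\bar a_r(s'-s)+b_*/2+b/2.
\]

(ii) The idea is that a packet cannot wait long without many others lining up behind it. Fix a route $r=(j_1,\dots,j_{|r|})$. Put $l_{|r|+1}=t'$ and $l_i=c_{j_i}(l_{i+1})$, so that $t''\le l_1\le\dots\le l_{|r|+1}$. We prove by induction on $i$ that
\[
W_{j_i}\le2^{i-1}w\quad\text{on }[l_{i+1},t].
\]
This is enough, as every queue lies on a route.

Take a tick $s'\in[l_{i+1},t]$ with $W=W_{j_i}(s')>0$. The oldest unserved packet joined at time $s=s'-W>0$, and $s>c_{j_i}(s')\ge l_i$. By FIFO, all packets that joined during $(s,s']$ are unserved at time $s'$. Hence $A_{r,i}(s')-A_{r,i}(s)\le B$.

For $m<i$, the clock $c_{j_m}$ maps $[l_{m+1},t]$ into $[l_m,t]$. By Lemma \ref{L1} and the induction hypothesis, it shortens a subinterval by at most $2^{m-1}w$. So $u=c_{r,i}(s)$ and $v=c_{r,i}(s')$ lie in $[t'',t]$ and satisfy $v-u\ge W-(2^{i-1}-1)w$. Also $u\ge c_{r,i}(0)\ge-d$. By \eqref{timechange} and \eqref{lower}, $v-u\le w$. Therefore $W\le2^{i-1}w$.
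\end{proof}

\subsection{Induction over Scales}
For a robustly stable policy, put
\[
G=\lceil2^d(d+5K/a_{\min})\rceil,\qquad\eta(x)=(x_*/x)^2.
\]
For a policy with a delay guarantee, put $G=3K$ and $\eta=0$ instead. In both cases let $M=4hdG^2$. Let $p(x)$ be the probability that the external arrivals are not $\beta(x)$-regular on $[0,10Mx^2]$.

\begin{proposition}\label{P1}
Let $x\ge x_*$ be an integer, put $x_n=2^nx$, and suppose that $\beta(x_n)\ge b_*$ for all $n\ge0$. For each $t\in\bZ_+$, outside an event of probability at most
\begin{equation}\label{fail}
\sum_{n\ge0}\big[p(x_n)+2M\eta(x_n)\big],
\end{equation}
we have, for all $j$ and $r$,
\[
D_j(t)\le2Gx,\qquad\Delta_r(t)\le3G|r|x,\qquad N(t)\le|\mR|(6Gda_{\max}+1)x.
\]
\end{proposition}
\begin{proof}
Let $t_0$ be the least multiple of $x^2$ with $t_0\ge t$. Let $t_{n+1}$ be the greatest multiple of $x_{n+1}^2$ not exceeding $t_n-Mx_n^2$. The interval $I_n=[t_{n+1},t_n]$ splits into between $M$ and $2M$ \emph{blocks} of length $x_n^2$. No block has $0$ in its interior.

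Say that a block of $I_n$ contained in $[0,\infty)$ \emph{fails} if it starts with $\|Q\|\le2x_n$ and has a $\beta(x_n)$-smooth input, and yet \eqref{robust} is violated on it at scale $x_n$. This has probability at most $\eta(x_n)$. To see this, condition on the past at the start of the block, and replace the input by zero from the first slot at which it would violate \eqref{smooth}. The modified input is non-anticipating and surely smooth, so robust stability applies to it. If the true input is smooth, the two runs of the policy coincide.

The interval $[t_{n+2},t_n]$ has length at most $10Mx_n^2$. So, outside an event of probability at most \eqref{fail}, no block fails and the external arrivals are $\beta(x_n)$-regular on $[t_{n+2},t_n]$ for every $n$. On this event we prove, for all $n\ge0$,
\begin{equation}\tag{$H_n$}
\|Q(t_n)\|\le x_n,\qquad\|Q\|\le Kx_n\text{ on }I_n,\qquad\max_jW_j\le Gx_n\text{ on }I_n.
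\end{equation}
Here $Q$ is read at integer times.

We first draw a consequence. Suppose that $(H_m)$ holds for all $m\ge n$. If $m\ge n+2$, then $I_m$ is separated from $I_n$ by at least $Mx_{m-1}^2\ge hG^2x_m^2$. So, at a time in $I_n$, the terms of \eqref{unfold} that come from $I_m$ are at most zero. Therefore
\begin{equation}\label{Dbound}
\max_jD_j\le2Gx_n\quad\text{on }I_n.
\end{equation}
Each clock thus moves a point of $I_n$ back by at most $3Gx_n$. Since $3dGx_n\le(M-1)x_n^2$,
\begin{equation}\label{stay}
\text{any composition of at most $d$ clocks maps the last block of $I_n$ into $I_n$.}
\end{equation}

We now argue by downward induction. For large $n$ we have $t_n\le0$, and $(H_n)$ is trivial. Suppose that $(H_m)$ holds for all $m>n$. By \eqref{stay} for $n+1$, Lemma \ref{L2} applies with $(t'',t',t)=(t_{n+2},t_{n+1},t_n)$ and $b=\beta(x_n)$. So the input is $\beta(x_n)$-smooth on $I_n$. As $\|Q(t_{n+1})\|\le2x_n$ and no block fails, the first two parts of $(H_n)$ follow block by block.

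Between integer times $s-1$ and $s$, queue $j$ has at most $Q_j(s-1)+Q_j(s)$ unserved packets. So Lemma \ref{L2}(ii) applies with $B=4Kx_n$, and gives
\[
W_j\le2^{d-1}(d+1+9K/a_{\min})x_n\le Gx_n\quad\text{on }I_n.
\]
With a delay guarantee, we run the same argument with $Z$ in place of $\|Q\|$. The last step is then replaced by $W_j(s)\le Z(\lfloor s\rfloor)+2\le3Kx_n$. This completes the induction.

Finally, $t$ lies in the last block of $I_0$. The bounds on $D_j(t)$ and $\Delta_r(t)$ follow from \eqref{Dbound} and \eqref{stay}. The bound on $N(t)=\sum_r[A_r(t)-A_r(t-\Delta_r(t))]$ then follows from \eqref{upper}.
\end{proof}

\subsection{Positive Recurrence}
It remains to estimate $p$, which we do by standard random walk bounds. Put $X_r=a_r(1)-\bar a_r$.

\begin{lemma}\label{L3}
(i) If $\beta(x)=\delta x$ and every $X_r$ has variance at most $v$, then for integers $x\ge1/\epsilon$,
\[
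p(x)\le Cx^2\sum_r\bP(|X_r|>\delta x/36)+C(\epsilon x)^{-2}.
\]
Here $C$ depends only on $M$, $\delta$, $|\mR|$, $v$ and a lower bound on $a_{\min}$.

(ii) If $\theta>0$ satisfies $\bE\exp(\theta(\pm X_r-\epsilon\bar a_r/3))\le1$ for both signs and all $r$, then
\[
p(x)\le20|\mR|Mx^2e^{-\theta\beta(x)/2}.
\]
Such a $\theta$ exists if the arrivals have an exponential moment. For Poisson arrivals one may take $\theta=\epsilon/3$.
\end{lemma}
\begin{proof}
(i) Put $b=\delta x$, $z=b/36$ and $\ell=\lceil b/(2\epsilon a_{\min})\rceil$. Cover $[0,10Mx^2]$ by consecutive segments of $\ell$ slots. Suppose that the centered partial sums, restarted in each segment, stay in $[-6z,6z]$. The centered sum over any $n$ consecutive slots is then at most $6z(n/\ell+3)\le\epsilon a_{\min}n/3+b/2$ in absolute value. So the arrivals are $b$-regular.

Consider one route and one segment. If the walk leaves $[-6z,6z]$ with no step larger than $z$, then three times in succession it moves more than $z$ from its last recorded position. By Kolmogorov's inequality and the strong Markov property, it therefore leaves $[-6z,6z]$ with probability at most $\ell\,\bP(|X_r|>z)+(\ell v/z^2)^3$. Hence
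\[
p(x)\le(10Mx^2+\ell)\sum_r\big[\bP(|X_r|>z)+\ell^2v^3z^{-6}\big].
\]
The claim follows since $\ell\le Cx/\epsilon\le Cx^2$.

(ii) For each route, sign and starting time, apply the maximal inequality to the exponential supermartingale. Each choice contributes at most $e^{-\theta\beta(x)/2}$. The expectation in the hypothesis has a negative derivative at $\theta=0$, so a small $\theta$ works. For Poisson arrivals, $\log\bE e^{\pm\theta X_r}\le\bar a_r\theta^2$ when $0\le\theta\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Proposition \ref{P1} applies for all large $x$. In case (i), we use $\sum_nx_n^2\mathbf 1\{x_n<z\}\le\frac43z^2\mathbf 1\{x<z\}$. With Lemma \ref{L3}(i), this bounds \eqref{fail} by
\begin{equation}\label{tail}
C\sum_r\bE\big[X_r^2;\,|X_r|>\delta x/36\big]+C(\epsilon x)^{-2}+C(x_*/x)^2,
\end{equation}
which tends to zero as $x\to\infty$. In case (ii), Lemma \ref{L3}(ii) gives $p(x)\le1/x$ for large $x$, and \eqref{fail} again tends to zero. As $V_j<(hD_j+1)^2$, the first assertion follows.

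At integer times, the packets with their positions, classes and ages, the counters and the internal state form a Markov chain. Ages at $j$ are at most $D_j$. So, when there are finitely many internal states, only finitely many states have $N+\max_jV_j\le z$. The probability of occupying any given transient or null recurrent state tends to zero. By the first assertion, the probability of being in a positive recurrent class therefore tends to one.
\end{proof}

\section{Proof of Theorem 2}\label{sec6}
This section concerns only single-hop networks. The assertion about components is a union bound. Take the least $\epsilon$ and $\beta$ and the greatest $K$, and let $x_*^2$ be the sum of the squared thresholds.

For P1--P3 and P5 we use known Lyapunov functions: those of \cite{BoMa01,Wa14}, \cite{St04}, \cite{DaPr00,WSP07} and \cite{ShSh12}, respectively. The task is to show that they still work for smooth inputs.

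\subsection{A Drift Criterion}
Take a $\beta(x)$-smooth input, with no arrivals after time $x^2$, and let $A_j$ be its total at queue $j$. Put $\nu=(1+\epsilon)\bar a$, $\mu=(1+2\epsilon)\bar a$ and $B=|\mK|\beta(x)$. We remove the bursts by defining
\[
y_j(t)=Q_j(t)+B-\max_{0\le s\le t}\{A_j(t)-A_j(s)-\nu_j(t-s)\}.
\]
The maximum lies in $[0,B]$. It is the content of a virtual queue fed by $A_j$, which releases between $0$ and $\nu_j$ in each slot. Thus, in each coordinate,
\begin{equation}\label{y}
Q\le y\le Q+B,\qquad-\sigma(t)\le y(t)-y(t-1)\le\nu-\sigma(t).
\end{equation}
In particular $y$ has bounded increments. Let $\mathcal F_t$ be the history up to time $t$.

\begin{lemma}\label{L4}
Let $\Gamma\ge1$ be an integer, $K=8\Gamma^2$ and $\gamma>0$. Suppose that, for all large $x$, we have $B\le x$ and there are an integer $1\le\ell\le\sqrt x$ and a function $L:\bR_+^\mJ\to\bR_+$ such that:
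\begin{enumerate}
\item[(i)] $L(0)=0$, $L$ is $\Gamma$-Lipschitz for $\|\cdot\|$, and $L(q)\ge\|q\|/\Gamma$ when $\|q\|\ge x/2$;
\item[(ii)] for every initial state and every $\beta(x)$-smooth input,
\[
\bE[L(y(t+\ell))-L(y(t))\mid\mathcal F_t]\le-\gamma\ell\quad\text{when }x/K\le\|y(t)\|\le Kx.
\]
\end{enumerate}
Then the policy is robustly stable with tolerance $\beta$.
\end{lemma}
\begin{proof}
Observe $y$ at the multiples of $\ell$ in $[0,x^2]$. A \emph{run} is a maximal sequence of consecutive observations with $x/K\le\|y\|\le Kx$. Between observations, $y$ and $L(y)$ change by $O(\ell)$. We claim that, outside an event of probability at most $x^4e^{-c\sqrt x}$ for a constant $c>0$,
\begin{equation}\label{azuma}
L(y(t))-L(y(s))\le x/K-\gamma(t-s)/2
\end{equation}
for all observation times $s<t$ such that the observations in $[s,t)$ belong to one run. To see this, apply Azuma's inequality to the centered increments of $L(y)$, each multiplied by the indicator that it starts in a run. For a pair with $t-s=n\ell$, the exponent is $(x/K+\gamma n\ell/2)^2/O(n\ell^2)\ge cx/\ell$. There are at most $x^4$ pairs.

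Assume \eqref{azuma}, and note that $\|y(0)\|\le3x$. Until an observation exceeds $Kx$, a run can start in two ways. It starts at time $0$ with $L\le3\Gamma x$, or just after an observation below $x/K$ with $L\le2\Gamma x/K$. During the run, and at the observation following it, we then have $L\le4\Gamma x$ and so $\|y\|\le Kx/2$. Hence no observation exceeds $Kx/2$.

Since $L\ge0$, a run starting at time $0$ lasts $O(x)$ slots. So the last observation is either below $x/K$ or in a later run. In the second case $L\le3\Gamma x/K$, which forces $\|y\|\le x/2$. As $Q\le y$ and $\ell\le\sqrt x$, we obtain \eqref{robust} for large $x$.
\end{proof}

\subsection{Concave, MaxWeight and Maximal Policies}
For P1--P3 we take $\beta(x)=\delta x$ and a fixed $\ell$. The function $L$ will be homogeneous of degree one and positive away from $0$, with a nonnegative continuous gradient on $\bR_+^\mJ\setminus\{0\}$. Condition (i) of Lemma \ref{L4} then holds for some $\Gamma$, and Euler's identity gives $\sum_j\partial_jL\ge1/\Gamma$.

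Suppose that $\|y(t)\|\ge x/K$, and put $w=\nabla L(y(t))$. The gradient is homogeneous of degree zero. So, given $\omega>0$ and $\ell$, for small $\delta$ and large $x$ it is within $\omega$ of $w$ at all points within distance $B+O(\ell)$ of $y(t)$. These points include $Q(t),\dots,Q(t+\ell)$. By \eqref{y},
\begin{equation}\label{drift}
L(y(t+\ell))-L(y(t))\le\sum_{s=t+1}^{t+\ell}w\cdot(\nu-\sigma(s))+O(\omega\ell).
\end{equation}
The same bound holds with $\nabla L(Q(s-1))$ in place of $w$. The implied constants do not depend on $\ell$. In each case below, condition (ii) follows on taking $\omega$ small.

\medskip\noindent\emph{P1.} Choose $\epsilon$ with $\mu\in\coS$, say $\mu=\sum_\sigma\lambda_\sigma\sigma$ as a convex combination. Take $\ell=1$ and
\[
L(q)=\Big(\sum_jg_j'(\mu_j)q_j^{1+\alpha}\Big)^{1/(1+\alpha)}.
\]
The point $\mu'=\sum_\sigma\lambda_\sigma(\sigma\wedge Q)$ belongs to $\langle\mS_Q\rangle$. We have $\mu_j'=\mu_j$ if $Q_j\ge\sigma_{\max}$, and $\mu_j/\sigma_{\max}\le\mu'_j\le\mu_j$ if $Q_j\ge1$. By optimality of $\bar\sigma$ and concavity,
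\[
\sum_{j:Q_j>0}Q_j^\alpha g_j'(\mu_j')(\bar\sigma_j-\mu_j')\ge0.
\]
The terms with $Q_j<\sigma_{\max}$ are bounded, so $\nabla L(Q)\cdot(\mu-\bar\sigma)\le O(\|Q\|^{-\alpha})$. Therefore $\nabla L(Q)\cdot(\nu-\bar\sigma)\le-\epsilon a_{\min}/\Gamma+o(1)$ as $x\to\infty$.

\medskip\noindent\emph{P2.} Choose $\epsilon$ with $\mu\in\sum_\chi\pi_\chi\langle\mS_\chi\rangle$, and let $L(q)=(\sum_jq_j^{1+\alpha})^{1/(1+\alpha)}$. Put $H_\chi(w)=\max_{\sigma\in\mS_\chi}w\cdot\sigma$, so that $\sum_\chi\pi_\chi H_\chi(w)\ge w\cdot\mu$. The policy maximizes $\nabla L(Q)\cdot\sigma$, and the constraint $\sigma\le Q$ lowers the maximum by $O(\|Q\|^{-\alpha})$. Hence $w\cdot\sigma(s)\ge H_{\chi(s)}(w)-O(\omega)-o(1)$.

Choose $\ell$ so that, from every channel state, the expected occupation frequencies over $\ell$ slots are within $\omega$ of $\pi$. The conditional mean of the right side of \eqref{drift} is then at most $\ell(-\epsilon a_{\min}/\Gamma+O(\omega)+o(1))$.

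\medskip\noindent\emph{P3.} Choose $\epsilon$ with $\sum_{i\in\mN_j}\nu_i\le1-\epsilon$ for all $j$. Take $\ell=1$ and $L(q)=(\sum_j\sum_{i\in\mN_j}q_iq_j)^{1/2}$, which is at most $\sum_jq_j$. If $Q_j>0$, then some queue of $\mN_j$ is served. So
\[
\nabla L(Q)\cdot(\nu-\sigma)=\frac1{L(Q)}\sum_jQ_j\sum_{i\in\mN_j}(\nu_i-\sigma_i)\le-\epsilon.
\]

\subsection{Multiclass Stations}\label{stations}
Let $\bar n$ bound the number of classes at a station. Take $\epsilon=(1-\rho)/5$ and $\beta(x)=\delta x$ with $\delta=1/(6\bar n\bar m)$. A smooth input brings at most $3x^2$ packets of each class. Draw their service times in advance, and apply Lemma \ref{L3}(i), with $M=1$, to these bounded i.i.d.\ sequences. For $x\ge C/\epsilon$, outside an event of probability $C(\epsilon x)^{-2}$, any $i$ consecutive class $k$ arrivals bring at most $(1+\epsilon)m_ki+\delta x$ units of work.

The work reaching a station during $(s,t]$ is then at most
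\[
(1+\epsilon)^2\rho(t-s)+\bar n(2\bar m+1)\delta x\le(1-\epsilon)(t-s)+x/2.
\]
The station does not idle, so Lindley's recursion bounds its workload by
\begin{equation}\label{work}
U(t)\le(U(0)-\epsilon t)_++x/2+1.
\end{equation}
Its queues are at most $U$, and $U(0)\le2\bar m|\mJ|x$. So P4 is robustly stable with $K=3\bar m|\mJ|$ and $x_*=C/\epsilon$, where $C$ does not depend on the arrival rates.

\subsection{CSMA}
We follow the time-scale separation idea of Shah and Shin \cite{ShSh12}. Choose $\epsilon$ with $\mu\in\coS$. Put $n=|\mJ|$, $F=f(x)$, $\beta(x)=\log^2x$, $\ell=\lceil(\log x)^{n+2}\rceil$ and
\[
L(q)=\sum_j\int_0^{q_j}\min\{f(z)/F,\,2\}\,dz.
\]
Since $f(\sqrt x)/F\to1$, condition (i) of Lemma \ref{L4} holds with $\Gamma=2n$.

Suppose that $x/K\le\|y(t)\|\le Kx$, and put $u=u(Q(t))$. For $t\le s\le t+\ell$, the points $Q(s)$ and $y(s)$ lie in a ball $\mathcal B\subset\bR_+^\mJ$ of radius $O(\ell)$ about $Q(t)$. On $\mathcal B$ we have $f(\|q\|)=F+o(1)$.

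Define $\zeta$ by $f(\zeta)=\sqrt F/2$. Then $\zeta=o(x)$, and $\zeta$ grows faster than every power of $\log x$. For $q\in\mathcal B$, replacing $f(q_j)$ by $f(\max\{q_j,\zeta\})$ does not change $u_j(q)$. As $f'(z)\le1/z$, the weights vary by $O(\ell/\zeta)$ on $\mathcal B$. In particular $F\,\partial_jL(q)=f(q_j)=u_j+o(F)$ on $\mathcal B$. By \eqref{y},
\begin{equation}\label{csma}
L(y(t+\ell))-L(y(t))\le F^{-1}\sum_{s=t+1}^{t+\ell}u\cdot(\nu-\sigma(s))+o(\ell).
\end{equation}

Couple the set of active queues with the chain that uses the same randomness and the frozen weights $u$. The two agree for $\ell$ slots with probability $1-O(\ell^2/\zeta)=1-o(1)$. From any state, the frozen chain is at the empty set after $n$ steps with probability at least
\[
\big(n(1+e^{\|u\|})\big)^{-n}\ge(\log x)^{-n-1}.
\]
By Doeblin's bound, its mean occupation measure over $\ell$ slots is within $o(1)$ of its stationary law, which is proportional to $e^{u\cdot\sigma}$ on $\mS$.

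Under that law, the mean of $u\cdot\sigma$ equals $\log\sum_\sigma e^{u\cdot\sigma}$ minus the entropy. It is therefore at least $u\cdot\mu-n\log2$. An active queue $j$ serves nothing only if it is empty, and then $u_j=o(F)$. Since $\|u\|=F+o(1)$, the conditional mean of the right side of \eqref{csma} is at most
\[
-\ell\epsilon\,u\cdot\bar a/F+o(\ell)\le-\ell(\epsilon a_{\min}-o(1)).
\]
Lemma \ref{L4} applies, and the proof of Theorem \ref{T2} is complete.\qed

\section{Proofs of Theorems 3 and 4}\label{sec7}
\subsection{Heavy Traffic}
For MaxWeight, the argument of Section \ref{sec6} gives a $\delta$ that vanishes as $\rho\to1$. We need one that does not. Bounds for MaxWeight that hold up to critical load appear in \cite{AJS07,STG20}. We prove the version needed here directly, using nested thresholds in the spirit of those papers.

\begin{lemma}\label{L5}
Let $\Phi$ be a finite set of linear functionals on $\bR^\mJ$. There are $\theta>0$ and a compact set $\mU\subset\{u:1\le|u|\le2\}$ such that $L(y)=\max_{u\in\mU}u\cdot y$ satisfies $L(y)\ge|y|$ and has the following property. If $y\ne0$, $u\in\mU$ attains $L(y)$, and $\phi\in\Phi$ has $\phi(u)>0$, then $\phi(y)>\theta|y|$.
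\end{lemma}
\begin{proof}
By scaling, assume that the functionals have norm at most one. For $\Psi\subset\Phi$, let $E_\Psi$ be the common kernel of $\Psi$, with $E_\emptyset=\bR^\mJ$. There are finitely many such subspaces, so for some $H\ge1$ and all $y,\Psi,\phi$,
\[
\operatorname{dist}(y,E_{\Psi\cup\{\phi\}})\le H\big(\operatorname{dist}(y,E_\Psi)+|\phi(y)|\big).
\]
Put $\theta_m=(18H^2)^{m-|\Phi|}$ for $0\le m\le|\Phi|$, and $\theta=\sqrt{\theta_0}$. Let
\[
\mU=\bigcup_{\Psi\subset\Phi}\{(1+\theta_{|\Psi|})e:\;e\in E_\Psi,\ |e|=1\}.
\]
Taking $\Psi=\emptyset$ shows that $L(y)\ge|y|$.

Let $|y|=1$, and let $u=(1+\theta_m)e$ attain $L(y)$, where $e\in E_\Psi$ and $|\Psi|=m$. Then $e\cdot y\ge1-\theta_m$, so $|e-y|^2\le2\theta_m$. Suppose that $\phi(u)>0$ but $\phi(y)\le\theta$. Then $\phi\notin\Psi$. Also $\phi(y)\ge-|e-y|$, so $|\phi(y)|\le\sqrt{2\theta_m}$. Hence
\[
\operatorname{dist}(y,E_{\Psi\cup\{\phi\}})^2\le8H^2\theta_m<1.
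\]
Using the normalized projection of $y$ onto this subspace, and $\theta_{m+1}\le1$, we get
\[
L(y)\ge(1+\theta_{m+1})(1-8H^2\theta_m)\ge1+2H^2\theta_m.
\]
This contradicts $L(y)=u\cdot y\le1+\theta_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Constants in this proof do not depend on the arrival law, beyond $a_-$ and $\kappa$. We first show that the policy is robustly stable with $\epsilon$ proportional to $1-\rho$, with constant $K$ and $\delta$, and with $x_*=O(1/\epsilon)$. For multiclass stations this was shown in Section \ref{stations}.

For MaxWeight take $\epsilon=(1-\rho)/2$, so that $\mu\in\coS$. Apply Lemma \ref{L5} to the functionals $y\mapsto-y_j$ and $y\mapsto(\sigma'-\sigma)\cdot y$, for $j\in\mJ$ and $\sigma,\sigma'\in\mS$. Let $y(t)$ be as in \eqref{y}. Suppose that $|y(t)|\ge x/4$, and let $u$ attain $L(y(t))$. Since $y(t)\ge0$, the lemma gives $u\ge0$.

We claim that $\sigma(t)$ maximizes $u\cdot\sigma$ over $\mS$. If $\sigma'$ did better, the lemma would give $(\sigma'-\sigma(t))\cdot y(t)>\theta x/4$. But $|y(t)-Q(t-1)|=O(\delta x+1)$. Also, comparing $\sigma(t)$ with $\sigma'\wedge Q(t-1)$ shows that $(\sigma'-\sigma(t))\cdot Q(t-1)\le|\mJ|\sigma_{\max}^2$. This is a contradiction when $\delta$ is a small constant and $x$ exceeds a constant.

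It follows that
\[
L(y(t))-L(y(t-1))\le u\cdot(\nu-\sigma(t))\le u\cdot(\nu-\mu)\le-\epsilon a_-.
\]
If instead $|y(t)|<x/4$, then $L(y(t))\le x/2$. With $\delta\le1/|\mK|$ we have $L(y(0))\le6\sqrt{|\mJ|}\,x$, and so
\[
\|Q(t)\|\le L(y(t))\le\max\{6\sqrt{|\mJ|}\,x-\epsilon a_-t,\;x/2\}.
\]
This gives \eqref{robust} for $x\ge C/\epsilon$, as required.

In both cases $G$ and $M$ are now bounded, and $b_*=O(1/\epsilon)$. By Proposition \ref{P1} and \eqref{tail}, for integers $x\ge C/\epsilon$,
\[
\bP(N(t)>Cx)\le C\sum_r\bE\big[X_r^2;\,|X_r|>\delta x/36\big]+C(\epsilon x)^{-2}.
\]
Summed over these $x$, the first term is $O(\sum_r\bE|X_r|^3)=O(1)$ and the second is $O(1/\epsilon)$. Hence $\bE N(t)=O(1/\epsilon)$.
\end{proof}

\subsection{Route Length}
\begin{proof}[Proof of Theorem \ref{T4}]
Here $G=3K$, $M=36d^3K^2$, $\eta=0$ and $b_*=24a_{\max}/\epsilon$. Put $\lambda=\epsilon\delta$, and note that $T_r(t)\le\Delta_r(t)$. Take an integer $x\ge x_*$ with $\lambda x\ge\max\{24a_{\max},12\}$. Proposition \ref{P1} and Lemma \ref{L3}(ii) give
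\[
\bP(T_r(t)>9K|r|x)\le720|\mR|d^3K^2\sum_{n\ge0}x_n^2e^{-\lambda x_n/6}\le C|\mR|d^3K^2\lambda^{-2}e^{-\lambda x/12}.
\]
The right side is at most $e^{-\lambda x/24}$ once $\lambda x\ge C'\log(2dK|\mR|/\lambda)$, for an absolute constant $C'$. Summing over $x$ proves the first bound.

For the FIFO stations, take $\epsilon$ and $\delta$ from Section \ref{stations}. Service times are deterministic, so \eqref{work} holds surely. Let $Z(0)\le2x$ and $x\ge6\bar m/\epsilon$. Each station has one queue, so $U(0)\le2\bar mx$. Then $U\le3\bar mx$ at all times, and $U(t)\le x$ for $t\ge2\bar mx/\epsilon$.

A packet present at time $t$ is served by time $t+U(t)$. So no age exceeds $4\bar mx$. A packet present at time $x^2$ therefore joined no earlier than $x^2-4\bar mx\ge2\bar mx/\epsilon$, and so its age is at most $x$. This is a delay guarantee with $K=4\bar m$ and $x_*=6\bar m/\epsilon$. Since $a_{\max}\le1$, the second bound follows from the first.
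\end{proof}

\section{Conclusions and Future Work}
We have shown that one local holding rule turns robust single-hop stability into multihop stability, for fixed routes and i.i.d.\ arrivals with suitable moments. The scheduler can then be chosen and analyzed without reference to the routes. This gives a general technique of the kind asked for in \cite{Wa14}, at the price of holding served packets.

Three questions remain. The second bound of Theorem \ref{T4} grows with the number of classes at a station, because our proof lets the bursts of all classes coincide. A randomized rule might remove this factor. The factor $2^d$ in Lemma \ref{L2} arises because a policy such as MaxWeight may neglect a short queue during a pause in its input, and we do not know whether it is needed. Finally, \eqref{timechange} relies on routes being fixed. It is open whether a comparable rule exists for adaptive routing.

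\end{document}
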